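\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Ranking the field]{Ranking the field: Organ-pipe order in symmetric Thurstonian models with likelihood-ratio ordered magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
If three or more schools of different sizes draw their students from one normal population, the smallest school is the most likely to have the best average. What is the most likely league table? Number the schools from smallest to largest. We show that, whatever the sizes are, the answer is the organ-pipe order $1,3,5,\ldots,6,4,2$, tied only with its reversal. The organ-pipe order is a most likely ranking for any independent symmetric scores whose absolute values are ordered by likelihood ratio. The same holds when the table is reported in bands of equal size, with possibly shorter bands at the ends. Conversely, apart from the size of one innermost band, these are the only reporting formats for which the ordering of the variabilities determines a most likely outcome.

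We also treat the dependent models of Evans, Rivest and Stark, in which the magnitudes need only be stochastically ordered. Assuming no ties and a condition on the signs that reduces to theirs when $k=1$, we show for $k\le n/2$ that the $k$ most variable of $n$ items form a most likely set of $k$ winners. The case $k=1$ of our inequality is their main theorem for models without ties.
\end{abstract}

\maketitle

\section{Introduction}

Test results are usually published as a league table, in which every school is listed in order of its average score. Suppose that the schools are equally good, in that all of their students' scores are independent draws from one normal distribution. The table is then pure noise, but it is not a uniform random permutation, because the averages of small schools fluctuate more than those of large ones. Evans, Rivest and Stark \cite{ERS} proved that with three or more schools the chance of coming first decreases with size, although each school beats each other school with probability $\frac12$. They call the more variable competitors \emph{bolder}.

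Their theorem identifies the most likely first line of the table. We ask for the most likely table. One expects bold schools at both ends and timid ones in the middle, but this leaves exponentially many candidates, and it is not clear that the choice among them should be independent of the actual sizes. It is. If eight schools of different sizes are numbered from smallest to largest, the most likely tables are always
\[
(1,3,5,7,8,6,4,2)\quad\text{and}\quad(2,4,6,8,7,5,3,1).
\]

Some notation is needed to state the general results. In a Thurstonian model \cite{Thu}, each item $i\in[n]:=\{1,\ldots,n\}$ has a random score $Z_i$, and the items are ranked with the smallest score first. Often the ranking is reported only in bands. A \emph{format} is a sequence $c=(c_1,\ldots,c_r)$ of positive integers with sum $n$. An \emph{outcome} of that format is an ordered partition $\bB=(B_1,\ldots,B_r)$ of $[n]$ into \emph{bands} with $\#B_s=c_s$. Its probability is
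\[
p(\bB):=\bP\{Z_i<Z_j \text{ whenever } i\in B_s,\ j\in B_t,\ s<t\}.
\]
The format $(1,n-1)$ reports the winner, $(k,n-k)$ reports a set of $k$ winners, and $(1,\ldots,1)$ reports the whole ranking.

Visit the bands alternately from the two ends, in the \emph{filling order} $1,r,2,r-1,\ldots$, and write
\[
(d_1,\ldots,d_r):=(c_1,c_r,c_2,c_{r-1},\ldots)
\]
for their sizes. The \emph{organ-pipe outcome} puts items $1,\ldots,d_1$ in the first band visited, the next $d_2$ items in the second band visited, and so on.

Much is known about the most likely ranking when the scores differ in location. If independent scores are ordered by likelihood ratio, then exchanging two items that are out of order cannot lower the probability of a ranking, so $(1,2,\ldots,n)$ is a most likely one. See Savage \cite{Sav} and Henery \cite{Hen}, the general theory in \cite{HPS}, and the finer two-sample comparisons in \cite{SSW}. That argument is not available for symmetric scores that differ in spread, whose likelihood ratios fall on one half-line and rise on the other.

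For scores that differ in spread, the closest work is \cite{ERS}, which treats the format $(1,n-1)$ and leaves open the problem of finding inequalities for the chance that a set of items receives a set of ranks. Labo \cite{Labo} approximates joint distributions of ranks for independent normal scores when all but one have the same distribution. Jiang and Perlman \cite{JP} use the reflection $(x,y)\mapsto(-y,-x)$, which also appears below, to compare the magnitudes of extreme order statistics. We know of no earlier determination of the most likely ranking, even for centered normal scores.

\emph{Our aim is to find out when the ordering of the items by boldness is enough to name a most likely outcome, and to name it.}

The paper is organized as follows. Section~\ref{S:Gaussian} describes the Gaussian case. Section~\ref{S:main} contains the main theorem: if the scores are independent and symmetric, their absolute values decrease in the likelihood ratio order, and
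\[
d_1\le d_2\le d_3=d_4=\cdots=d_r,
\]
then the organ-pipe outcome is a most likely one. This covers complete rankings, quartiles and deciles. The organ-pipe arrangement is familiar from the rearrangement inequalities of \cite[Chapter X]{HLP}. Reaching it by repeated reflections is the method of polarization \cite{BT,Pru,BS}, and the positivity argument that we use for one reflection is of the kind used for Griffiths' inequalities \cite{Gin}. The point specific to rankings is that reflecting the ranks and the scores together turns the event that an outcome occurs into a ferromagnetic system of constraints.

Stochastic ordering of the absolute values, which is all that \cite{ERS} assumes, is not enough for complete rankings (Appendix~A). In Section~\ref{S:exch} we show by a different method that it is enough for a set of $k\le n/2$ winners. That result holds for the dependent models of \cite{ERS}, provided there are no ties and the signs satisfy a condition extending theirs.

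Section~\ref{S:converse} gives a near converse to the main theorem. If one outcome is a most likely one in all of the likelihood ratio models, then, up to reversal, it is an organ-pipe outcome with $d_1\le\cdots\le d_r$ and $d_3=\cdots=d_{r-1}$. For example, when $n\ge4$ the ordering by boldness determines a most likely winner, pair of winners and complete ranking, but it does not determine a most likely ordered pair of winner and runner-up. Section~\ref{S:applications} revisits the two applications in \cite{ERS}.

\section{Motivating Gaussian example}
\label{S:Gaussian}

\begin{proposition}
\label{P:Gaussian}
Let $Z_1,\ldots,Z_n$ be independent centered Gaussian random variables with standard deviations $\sigma_1>\cdots>\sigma_n>0$. Among all permutations $w$ of $[n]$, the probability $\bP\{Z_{w(1)}<\cdots<Z_{w(n)}\}$ is largest exactly when $w$ is $(1,3,5,\ldots,6,4,2)$ or its reversal.
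\end{proposition}

\begin{proof}
For $i<j$ the ratio of the density of $Z_i$ to that of $Z_j$ is a constant multiple of $\exp(x^2(\sigma_j^{-2}-\sigma_i^{-2})/2)$, which is strictly increasing in $|x|$. Apply Theorem~\ref{T:main} below to the format $(1,\ldots,1)$.
\end{proof}

\begin{remark}
\label{R:four}
When $n=4$, the classical formula for a trivariate normal orthant, applied to the three successive differences, gives
\[
\bP\{Z_i<Z_j<Z_k<Z_\ell\}
=\frac18-\frac{\arcsin\rho_{ijk}+\arcsin\rho_{jk\ell}}{4\pi},
\]
where
\[
\rho_{ijk}:=\frac{\sigma_j^2}{\sqrt{(\sigma_i^2+\sigma_j^2)(\sigma_j^2+\sigma_k^2)}}.
\]
For schools with $25$, $50$, $100$ and $200$ students, the rankings $(1,3,4,2)$, $(1,4,3,2)$ and $(1,2,3,4)$ have probabilities close to $0.0745$, $0.0705$ and $0.0469$.

For general $n$, the hyperplanes $\sigma_ix_i=\sigma_jx_j$ cut $\bR^n$ into $n!$ cones, and the probabilities are their normalized solid angles. Proposition~\ref{P:Gaussian} finds the widest cones without evaluating any of these angles.
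\end{remark}

\section{Main theorem}
\label{S:main}

Call $(Z_1,\ldots,Z_n)$ a \emph{likelihood ratio model} if:
\begin{itemize}
\item $Z_1,\ldots,Z_n$ are independent and have even densities $f_1,\ldots,f_n$;
\item for $i<j$ and $|x|>|y|>0$,
\begin{equation}
\label{E:LR}
f_i(x)f_j(y)\ge f_j(x)f_i(y).
\end{equation}
\end{itemize}
Call the model \emph{strict} if the densities are positive and \eqref{E:LR} is always strict. For example, $f_i(x)=\sigma_i^{-1}f(x/\sigma_i)$ gives a strict model if $\sigma_1>\cdots>\sigma_n>0$, $f$ is even and positive, and $t\mapsto\log f(e^t)$ is strictly concave. This includes the Gaussian, bilateral exponential and Student scale families.

Since $Z$ and $-Z$ have the same distribution, an outcome and its reversal are equally likely. There is therefore no loss in assuming $c_1\le c_r$.

\begin{theorem}
\label{T:main}
Consider a likelihood ratio model and a format with $r\ge2$ bands such that $c_1\le c_r$ and, if $r\ge3$,
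\[
c_r\le c_2=c_3=\cdots=c_{r-1}.
\]
Then the organ-pipe outcome maximizes $p(\bB)$ among the outcomes of that format. If the model is strict, there is no other maximizer, except for the reversal of the organ-pipe outcome when $c_1=c_r$.
\end{theorem}

The proof improves an outcome by exchanging many pairs of items at once. To describe the exchanges, consider any format and give band $s$ a set of $c_s$ \emph{seats}. Let $V$ be the set of all seats and let $\beta(v)$ be the band of seat $v$. A \emph{seating} is a bijection $w:V\to[n]$. It determines an outcome, whose probability is
\begin{equation}
\label{E:integral}
p(w)=\int_C\prod_{v\in V}f_{w(v)}(x_v)\,dx,
\end{equation}
where
\[
C:=\{x\in\bR^V: x_u<x_v\text{ whenever }\beta(u)<\beta(v)\}.
\]

Suppose that $q$ is an integer with $3\le q\le r+1$ and
\begin{equation}
\label{E:fold}
c_1\le c_{q-1},\qquad c_s=c_{q-s}\quad\text{for }1<s<q/2.
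\end{equation}
A \emph{fold at $q/2$} is a choice, for each $s<q/2$, of an injection from the seats of band $s$ to the seats of band $q-s$. It gives disjoint pairs of seats $(u_h,v_h)$, $1\le h\le H$, with $\beta(u_h)<q/2$ and $\beta(v_h)=q-\beta(u_h)$. By \eqref{E:fold}, an unpaired seat is either \emph{central}, meaning that it is in band $q/2$, or \emph{outer}, meaning that its band is at least $q-1$.

Fix the occupants of the unpaired seats, and fix the two items $i_h<j_h$ that share the pair $(u_h,v_h)$. For $\theta\in\{-1,+1\}^H$, let $w^\theta$ be the seating that puts the bolder item $i_h$ in seat $u_h$ if $\theta_h=+1$ and in seat $v_h$ if $\theta_h=-1$. Write $w^+$ for the seating with every $\theta_h=+1$.

\begin{lemma}
\label{L:fold}
In a likelihood ratio model there are constants $\kappa(K)\ge0$, $K\subseteq[H]$, such that
\begin{equation}
\label{E:Fourier}
p(w^\theta)=\sum_{K\subseteq[H]}\kappa(K)\prod_{h\in K}\theta_h .
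\end{equation}
In particular, $p(w^\theta)\le p(w^+)$. If the model is strict and equality holds, then either $w^\theta=w^+$ or the two seatings give outcomes that are reversals of each other.
\end{lemma}

\begin{proof}
For $h\in[H]$ put
\[
\xi_h(x):=-x_{u_h},\qquad \zeta_h(x):=x_{v_h},
\]
and let $R_h$ be the map of $\bR^V$ that replaces $(x_{u_h},x_{v_h})$ by $(-x_{v_h},-x_{u_h})$. If there are central seats, introduce one more index $h=0$. Let $-\xi_0(x)$ and $\zeta_0(x)$ be the smallest and largest central coordinates, and let $R_0$ change the signs of all central coordinates.

The maps $R_h$ are commuting involutions that preserve Lebesgue measure. The map $R_h$ exchanges $\xi_h$ and $\zeta_h$ and fixes $\xi_g$ and $\zeta_g$ for $g\ne h$. For a vector of signs $\epsilon=(\epsilon_h)$, write $\epsilon x$ for the result of applying to $x$ each $R_h$ with $\epsilon_h=-1$. Up to a null set, $\bR^V$ is the disjoint union of the images $\epsilon F$ of
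\[
F:=\{x:\xi_h(x)>\zeta_h(x)\text{ for all }h\}.
\]

Fix $x\in F$, write $a_h:=\xi_h(x)>b_h:=\zeta_h(x)$, and set
\[
\Omega(x):=\{\epsilon:\epsilon x\in C\}.
\]
We claim that $\Omega(x)$ is either empty or a group under coordinatewise multiplication. At the point $\epsilon x$, the pair $(\xi_h,\zeta_h)$ equals $(a_h,b_h)$ if $\epsilon_h=+1$ and $(b_h,a_h)$ if $\epsilon_h=-1$. The inequalities that define $C$ can be grouped into conditions of four types.
\begin{enumerate}
\item The inequality $\xi_h+\zeta_h>0$ between the two seats of a pair, and the inequalities between outer seats. These do not depend on $\epsilon$.

\item The conditions ``$\xi_h>\xi_g$ and $\zeta_h>\zeta_g$,'' where $h\in[H]$ and either $g=0$ or $\beta(u_h)<\beta(u_g)$. If $\epsilon_h=\epsilon_g$, the condition says that $a_h>a_g$ and $b_h>b_g$. If $\epsilon_h\ne\epsilon_g$, it says that $b_h>a_g$, which is stronger.

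\item The conditions ``$\xi_h+\zeta_g>0$ and $\xi_g+\zeta_h>0$'' for distinct $g,h\in[H]$. These place $u_h$ before $v_g$ and $u_g$ before $v_h$. If $\epsilon_h=\epsilon_g$, the condition says that $a_h+b_g>0$ and $a_g+b_h>0$. If $\epsilon_h\ne\epsilon_g$, it says that $b_h+b_g>0$, which is stronger.

\item The inequalities between an outer seat $t$ and the paired or central seats. These have the form $x_t>-\xi_h$ or $x_t>\zeta_h$, because no paired or central seat is in a later band than $t$. If such an inequality holds for $\epsilon_h=-1$, then it holds for $\epsilon_h=+1$.
\end{enumerate}
Thus each condition holds for no $\epsilon$, or holds for all $\epsilon$, or is equivalent to an equation $\epsilon_h=\epsilon_g$ or $\epsilon_h=+1$. This proves the claim. In particular, $\Omega(x)$ is nonempty exactly when it contains the identity, that is, when $x\in C$.

For $x\in F\cap C$ and $h\in[H]$ we have $a_h>b_h$ and $a_h+b_h>0$, so $a_h>|b_h|$. Put
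\begin{align*}
\alpha_h&:=\tfrac12\left[f_{i_h}(a_h)f_{j_h}(b_h)+f_{j_h}(a_h)f_{i_h}(b_h)\right],\\
\gamma_h&:=\tfrac12\left[f_{i_h}(a_h)f_{j_h}(b_h)-f_{j_h}(a_h)f_{i_h}(b_h)\right].
\end{align*}
By \eqref{E:LR}, $\alpha_h\ge\gamma_h\ge0$ almost everywhere on $F\cap C$. The densities are even, so the integrand in \eqref{E:integral} for the seating $w^\theta$, evaluated at $\epsilon x$, is
\[
\psi(x)\prod_{h\in[H]}(\alpha_h+\theta_h\epsilon_h\gamma_h),
\]
where $\psi(x)$ is the product of the factors belonging to unpaired seats. Summing over $\epsilon\in\Omega(x)$, expanding the product and integrating gives \eqref{E:Fourier} with
\[
\kappa(K)=\int_{F\cap C}\psi(x)\prod_{h\in K}\gamma_h\prod_{h\in[H]\setminus K}\alpha_h
\Biggl(\sum_{\epsilon\in\Omega(x)}\prod_{h\in K}\epsilon_h\Biggr)dx.
\]
The sum in parentheses is the sum of a character over a finite group, so it equals $0$ or $\#\Omega(x)$. Hence $\kappa(K)\ge0$.

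Now let the model be strict, so that $\psi$, $\alpha_h$ and $\gamma_h$ are positive almost everywhere on $F\cap C$. The points of $C$ whose coordinates are all negative form a nonempty open subset of $F\cap C$. Take such a point $x$ and $\epsilon\in\Omega(x)$. If $\epsilon_h=-1$ for some $h\in[H]$, then the coordinate of $\epsilon x$ at $u_h$ is positive. The coordinates at every $v_g$ and every outer seat must then be positive too. Hence $\epsilon_1=\cdots=\epsilon_H$, and the common value is $+1$ if there is an outer seat. It follows that $\kappa(\{g,h\})>0$ for $g\ne h$, and that $\kappa(\{h\})>0$ if there is an outer seat.

By \eqref{E:Fourier}, equality $p(w^\theta)=p(w^+)$ with $w^\theta\ne w^+$ therefore requires that every $\theta_h=-1$ and that there is no outer seat. In that case $q=r+1$, and passing from $w^\theta$ to $w^+$ exchanges the whole of band $s$ with the whole of band $r+1-s$ for each $s$.
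\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
We use two kinds of fold. First, \eqref{E:fold} holds with $q=r+1$. These folds pair band $1$ with band $r$, band $2$ with band $r-1$, and so on. Second, if $r\ge3$, then \eqref{E:fold} holds for the reversed format with $q=r$. Reversal preserves probabilities, so Lemma~\ref{L:fold} applies to these folds as well. In the original numbering they pair band $r$ with band $2$, band $r-1$ with band $3$, and so on.

Any two bands that are consecutive in the filling order are paired by one of the two kinds of fold. For both kinds, $w^+$ puts the bolder item of each pair in the band that comes earlier in the filling order.

Let $\tau(i)$ be the place in the filling order of the band containing $i$, and set $\Lambda(\bB):=\sum_i i\,\tau(i)$. If $\bB$ is not the organ-pipe outcome, then there are items $i<j$ with $\tau(i)=\tau(j)+1$. Choose a seating $w$ that gives $\bB$ and a fold that pairs the seats of $i$ and $j$, and replace $w$ by $w^+$. By Lemma~\ref{L:fold} the probability does not decrease. At least one pair is exchanged, and each exchange strictly increases $\Lambda$. Repeating this step must therefore lead to the organ-pipe outcome, which proves the first assertion.

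If the model is strict and $\bB$ is a maximizer, then no step changes the probability, so every step is a reversal. Thus $\bB$ is the organ-pipe outcome or its reversal. The latter has the given format only when $c_1=c_r$.
\end{proof}

\begin{remark}
The first assertion of Theorem~\ref{T:main} also holds when the joint density is proportional to $G(z)\prod_if_i(z_i)$, where $G\ge0$ is unchanged by permutations and sign changes of the coordinates. The factor $G$ is absorbed into $\psi$.
\end{remark}

\section{Exchangeable random variables}
\label{S:exch}

For formats with two bands, neither independence nor likelihood ratios are needed. Write $p(A):=p((A,A^c))$ for the probability that the items in $A$ take the first $\#A$ places. The first three hypotheses below describe the model of \cite[Theorem 3.1]{ERS}.

\begin{theorem}
\label{T:sets}
Let $1\le k\le n/2$ and $Z_i=S_i\eta_i(Y_i)$, $i\in[n]$. Suppose that:
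\begin{itemize}
\item $Y=(Y_1,\ldots,Y_n)$ is exchangeable, with entries in a measurable space $E$;
\item $\eta_1\ge\eta_2\ge\cdots\ge\eta_n\ge0$ are measurable real functions on $E$;
\item $S=(S_1,\ldots,S_n)$ is an exchangeable vector of signs independent of $Y$;
\item the magnitudes $W_i:=\eta_i(Y_i)$ are almost surely distinct;
\item $\pi_{k+j}\ge\pi_{k-j}$ for $1\le j\le k$, where $\pi_j$ is the probability that $S$ equals one particular vector with $j$ negative entries.
\end{itemize}
Let $A$ and $A'$ be subsets of $[n]$ of size $k$, and put $m:=\max A$. If $m\le n-k$ and every element of $A'\setminus A$ exceeds $m$, then
\[
p(A)\ge p(A').
\]
In particular, $p([k])\ge p(A')$ for every set $A'$ of size $k$.
\end{theorem}

\begin{proof}
Assume $A\ne A'$, and split $[n]$ into
\[
P:=A\cap A',\quad I:=A\setminus A',\quad J:=A'\setminus A,\quad Q:=(A\cup A')^c.
\]
For $1\le\ell\le n-1$, let $T_\ell$ be the set of the $\ell$ items with the smallest magnitudes.

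\smallskip
\emph{Step 1: removing the signs.}
Let $N:=\{i:S_i=-1\}$. The items of $N$ take the first $\#N$ places, so $A$ can take the first $k$ places only if $A$ and $N$ are nested. If $N=A$, it does. If $N\supsetneq A$, it does exactly when every magnitude in $N\setminus A$ is less than every magnitude in $A$. If $N\subsetneq A$, it does exactly when every magnitude in $A\setminus N$ is less than every magnitude in $A^c$.

Condition on $Y$, and classify the set $N\setminus A$ or $A\setminus N$ by its size $j$ and by the rank $\ell$, counted from below, of its largest magnitude. This gives
\begin{equation}
\label{E:signs}
p(A)=\pi_k+\sum_{\ell=1}^{n-1}\left[\lambda_\ell^+\,\bP\{T_\ell\subseteq A^c\}+\lambda_\ell^-\,\bP\{T_\ell\subseteq A\}\right],
\end{equation}
where
\[
\lambda_\ell^\pm:=\sum_{j=1}^{\ell}\binom{\ell-1}{j-1}\pi_{k\pm j}
\]
and $\pi_j:=0$ for $j<0$ and $j>n$. By hypothesis, $\lambda^+_\ell\ge\lambda^-_\ell\ge0$. Set
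\[
\chi(T):=\mathbf 1\{T\subseteq A\}+\mathbf 1\{T\subseteq A^c\}-\mathbf 1\{T\subseteq A'\}-\mathbf 1\{T\subseteq (A')^c\}
\]
and $\Delta_\ell:=\sum_{\#T=\ell}\chi(T)\,\bP\{T_\ell=T\}$. By \eqref{E:signs},
\[
p(A)-p(A')=\sum_\ell\lambda_\ell^+\Delta_\ell
+\sum_\ell(\lambda_\ell^+-\lambda_\ell^-)\left[\bP\{T_\ell\subseteq A'\}-\bP\{T_\ell\subseteq A\}\right].
\]

The second sum is nonnegative. Indeed, the event $\{T_\ell\subseteq A\}$ says that at least $\ell$ magnitudes in $A$ are less than all of those in $A^c$. Match $I$ with $J$, and exchange $Y_i$ with $Y_j$ for each matched pair $i<j$. This preserves the distribution of $Y$. Term by term, the new magnitudes in $A'$ are at most the old ones in $A$, and the new magnitudes in $(A')^c$ are at least the old ones in $A^c$. Hence $\bP\{T_\ell\subseteq A\}\le\bP\{T_\ell\subseteq A'\}$.

It remains to prove that $\Delta_\ell\ge0$. Fix $\ell$ and define the polynomial
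\[
D(u_1,\ldots,u_n):=\sum_{\#T=\ell}\chi(T)\prod_{i\in T}u_i\prod_{i\notin T}(1-u_i).
\]

\smallskip
\emph{Step 2: a factorization.}
We show that $D$ is a sum of products of at most $n-1$ factors, each of one of the forms
\begin{equation}
\label{E:factors}
u_i,\qquad 1-u_i,\qquad\text{or}\qquad u_j-u_i\ \text{ with } i\le m<j.
\end{equation}
Put $\bar u_i:=1-u_i$ and $v_i:=\bar u_i+zu_i$, and use a set as an exponent to denote a product over that set. Then $D$ is the coefficient of $z^\ell$ in
\begin{multline*}
v^A\bar u^{A^c}+\bar u^Av^{A^c}-v^{A'}\bar u^{(A')^c}-\bar u^{A'}v^{(A')^c}\\
=\left(\bar u^Pv^Q-v^P\bar u^Q\right)\left(\bar u^Iv^J-v^I\bar u^J\right).
\end{multline*}
We expand each factor on the right with the telescoping identity
\[
\prod_sa_s-\prod_sb_s=\sum_s(a_s-b_s)\prod_{t<s}b_t\prod_{t>s}a_t
\]
and the relations
\[
\bar u_iv_j-v_i\bar u_j=z(u_j-u_i),\qquad v_j-\bar u_j=zu_j.
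\]

In the second factor, take $(a_s,b_s)=(\bar u_iv_j,v_i\bar u_j)$ for the matched pairs $i\in I$, $j\in J$, which satisfy $i\le m<j$. Each resulting term is $z$ times a product of $\#I+\#J-1$ factors.

In the first factor, the number of elements of $Q$ that exceed $m$ is
\[
n-m-\#J\ge k-\#J=\#P.
\]
Match the elements $i\in P$ with distinct such elements $j$, and use $(\bar u_iv_j,v_i\bar u_j)$ for these pairs. Use $(v_j,\bar u_j)$ for each unmatched $j\in Q$. Each resulting term is $z$ times a product of at most $\#P+\#Q$ factors.

Multiplying, substituting $v_i=\bar u_i+zu_i$ and extracting the coefficient of $z^\ell$ gives the required form.

\smallskip
\emph{Step 3: an identity for independent variables.}
Let $X_1,\ldots,X_n$ be independent with densities $g_i$ and distribution functions $G_i$. Let $X_0$ be a further independent variable with density $g_0:=g_m$. Write $\mathbf G^{(0)}:=(G_1,\ldots,G_n)$, and for $j\in[n]$ let $\mathbf G^{(j)}$ be the same vector with its $j^{\mathrm{th}}$ entry replaced by $G_m$. Then
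\begin{equation}
\label{E:median}
\sum_{\#T=\ell}\chi(T)\,\bP\Bigl\{\max_{i\in T}X_i<\min_{i\in[n]\setminus T}X_i\Bigr\}
=\sum_{j=0}^n\int D\bigl(\mathbf G^{(j)}(t)\bigr)g_j(t)\,dt.
\end{equation}
To see this, call the maximum $L$ and the minimum $U$. Split the event $\{L<U\}$ according to the index $j$ for which $X_j$ is the median of $L$, $U$ and $X_0$. The pieces are $\{L<X_0<U\}$, the events $\{X_0<X_j=L<U\}$ for $j\in T$, and the events $\{L<U=X_j<X_0\}$ for $j\in[n]\setminus T$. Given $X_j=t$, the piece with index $j$ has probability
\[
\prod_{i\in T}G_i^{(j)}(t)\prod_{i\in[n]\setminus T}\bigl(1-G_i^{(j)}(t)\bigr),
\]
and \eqref{E:median} follows.

\smallskip
\emph{Step 4: from independence to exchangeability.}
Applying an independent uniform random permutation to $Y$ does not change its distribution. It is therefore enough to prove $\Delta_\ell\ge0$ when $Y$ is a uniform random permutation of a fixed list $y_1,\ldots,y_n$, every permutation of which gives distinct magnitudes.

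Choose $\delta>0$ smaller than every positive difference among the numbers $\eta_i(y_a)$. Let $\nu_{ia}$ be the uniform distribution on $[\eta_i(y_a),\eta_i(y_a)+\delta]$. For a probability vector $x=(x_1,\ldots,x_n)$, apply \eqref{E:median} with $X_i$ distributed as $\sum_ax_a\nu_{ia}$.

Expanding the product measure expresses the left side of \eqref{E:median} as a homogeneous polynomial $\Phi(x)$ of degree $n$. The monomial $x_1x_2\cdots x_n$ collects the terms in which the items receive a permutation of $y_1,\ldots,y_n$. By the choice of $\delta$, its coefficient is $n!\,\Delta_\ell$.

Now consider the right side. Each $g_j(t)$ and $G_i(t)$ is a linear form in $x$ with nonnegative coefficients. So is $1-G_i(t)$, once $1$ is written as $\sum_ax_a$. So is $G_j(t)-G_i(t)$ for $i\le j$, because $\eta_i\ge\eta_j$. Every factor in \eqref{E:factors} becomes one of these forms when it is evaluated at any of the vectors $\mathbf G^{(0)}(t),\ldots,\mathbf G^{(n)}(t)$; this is where the condition $i\le m<j$ is used. By Step~2, each integrand is a sum of products of at most $n$ such forms. Multiply the shorter products by powers of $\sum_ax_a$, and integrate. The right side is thus given by a homogeneous polynomial of degree $n$ with nonnegative coefficients.

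Two homogeneous polynomials of the same degree that agree on all probability vectors are identical. Hence $\Phi$ has nonnegative coefficients, and $\Delta_\ell\ge0$.
\end{proof}

\begin{remark}
For $k=1$ the condition on the signs is $\pi_2\ge\pi_0$, which is the condition of \cite{ERS} (see Remark~3.2 there). Taking $A=\{i\}$ and $A'=\{j\}$ with $i<j$ recovers their chain of inequalities for models without ties. For every $k\le n/2$, the condition holds when the signs are IID with $\bP\{S_i=-1\}\ge\frac12$.

Taking the $Y_i$ to be IID uniform and the $\eta_i$ to be quantile functions shows that the theorem covers all independent, symmetric, diffuse scores with $|Z_1|,\ldots,|Z_n|$ stochastically decreasing. In that case, if $n=2k$, every item is in the top half with probability $\frac12$, and yet the bolder half of the field is always a most likely top half.
\end{remark}

\begin{remark}
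Replacing one member of a set by a bolder item can make the set less likely to win. Suppose that $n\ge4$, the signs are IID and fair, and $W_1>\cdots>W_n$ almost surely. The set $\{n-1,n\}$ wins exactly when $S_1=\cdots=S_{n-2}=+1$. The set $\{1,n\}$ wins exactly when $S_1=-1$ and $S_2=\cdots=S_{n-1}=+1$. Hence
\[
p(\{n-1,n\})=2\,p(\{1,n\}).
\]
Some restriction on $A$ and $A'$ in Theorem~\ref{T:sets} is therefore needed.
\end{remark}

\section{A near converse}
\label{S:converse}

Call an outcome a \emph{universal mode} if it maximizes $p$ among the outcomes of its format in every likelihood ratio model whose densities vanish outside a bounded set. Theorem~\ref{T:main} provides universal modes when $d_1\le d_2\le d_3=\cdots=d_r$. The next result shows that, apart from the value of $d_r$, this condition is forced.

\begin{theorem}
\label{T:converse}
Let $\bB$ be a universal mode with $r\ge2$ bands. After reversing $\bB$ if necessary, $\bB$ is the organ-pipe outcome of its format and $d_1\le d_2\le\cdots\le d_r$. If $r\ge5$, then also $d_3=d_4=\cdots=d_{r-1}$.
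\end{theorem}

\begin{proof}
We test $\bB$ against independent symmetric scores for which $|Z_i|$ is uniform on an interval whose endpoints are both nonincreasing in $i$. These satisfy \eqref{E:LR}: if its right side is positive, then $|x|$ and $|y|$ lie in both intervals and the two sides are equal.

\smallskip
\emph{Step 1: the bands are filled from the ends.}
Use the interval $[1,2]$ for item $1$ and $[0,1]$ for the others. An outcome with item $1$ in an interior band has probability $0$. An outcome with item $1$ in the end band $s\in\{1,r\}$ has probability
\[
\frac{c_1!\cdots c_r!}{2c_s\,(n-1)!}.
\]
So $\bB$ has item $1$ in an end band that is no larger than the other end band.

Deleting item $1$ from $\bB$, together with its band if that becomes empty, leaves a universal mode for the items $2,\ldots,n$. Indeed, any bounded model for those items can be extended by taking $|Z_1|$ uniform on an interval beyond all of their supports. Putting item $1$ back at its end then multiplies the probability of every outcome of the smaller format by $\frac12$.

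If the band of item $1$ survives the deletion, it is now strictly smaller than the other end band, so it contains item $2$. Continuing in this way, we find that the bands of $\bB$ are successive blocks $D_1,\ldots,D_r$ of the list $1,\ldots,n$. Moreover, for each $t<r$ the outcome formed by $D_t,\ldots,D_r$, in the order they have in $\bB$, is a universal mode. The block $D_t$ is at one end of it and is no larger than the block at the other end. Reverse $\bB$ if necessary so that $B_1=D_1$.

\smallskip
\emph{Step 2: the ends alternate.}
We claim that $B_r=D_2$. Suppose instead that $B_r=D_t$ with $t\ge3$, so that $B_s=D_s$ for $s<t$. Let $N:=\min D_t$, and let $\bB'$ be $\bB$ with items $N-1$ and $N$ exchanged. Use $[1,2]$ for the items before $N$, $[1,2-\varepsilon]$ for item $N$, and $[0,1]$ for the items after $N$.

Write $\bP_0$ for the model with $\varepsilon=0$, and $\mathcal E$ for the event that the outcome is $\bB$. The model with $\varepsilon>0$ is $\bP_0$ conditioned on $|Z_N|\le2-\varepsilon$, and items $N-1$ and $N$ are exchangeable under $\bP_0$. Therefore
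\[
(1-\varepsilon)\left[p(\bB)-p(\bB')\right]
=\bP_0\{\mathcal E,\,|Z_{N-1}|>2-\varepsilon\}-\bP_0\{\mathcal E,\,|Z_N|>2-\varepsilon\}.
\]
On $\mathcal E$ we have $Z_1<Z_{N-1}<Z_N$. The first event on the right thus requires two magnitudes to exceed $2-\varepsilon$, and has probability $O(\varepsilon^2)$. The second event occurs if $Z_N>2-\varepsilon$, $Z_1<\cdots<Z_{N-1}<0$, and the items after $N$ fall in an order compatible with $\bB$. This has probability a positive constant times $\varepsilon$. Hence $p(\bB)<p(\bB')$ for small $\varepsilon$, a contradiction.

Apply the claim to the universal modes formed by $D_t,\ldots,D_r$. It shows that $D_t$ and $D_{t+1}$ are at their two ends. So $\bB$ is the organ-pipe outcome, $d_t=\#D_t$, and $d_t\le d_{t+1}$.

\smallskip
\emph{Step 3: the interior sizes agree.}
Let $r\ge5$. Choose $j\in D_2$, and let $\bB'$ be $\bB$ with items $1$ and $j$ exchanged. Use $[1+\varepsilon,2]$ for item $1$, $[1,2]$ for the other items of $D_1\cup\cdots\cup D_4$, and $[0,1]$ for the rest. As in Step~2,
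\[
(1-\varepsilon)\left[p(\bB)-p(\bB')\right]
=\bP_0\{\mathcal E,\,|Z_j|<1+\varepsilon\}-\bP_0\{\mathcal E,\,|Z_1|<1+\varepsilon\}.
\]
Since $D_5$ is not empty, the event $\mathcal E$ occurs, up to a null set, exactly when:
\begin{itemize}
\item the scores in $D_1\cup D_3$ are negative, and the magnitudes in $D_3$ are less than those in $D_1$;
\item the scores in $D_2\cup D_4$ are positive, and the magnitudes in $D_4$ are less than those in $D_2$;
\item the remaining items fall in an order compatible with $\bB$.
\end{itemize}
The two probabilities on the right are therefore of exact orders $\varepsilon^{d_4+1}$ and $\varepsilon^{d_3+1}$. Since $p(\bB)\ge p(\bB')$, we get $d_4\le d_3$, and so $d_3=d_4$. Applying this to the universal mode formed by $D_t,\ldots,D_r$ gives $d_{t+2}=d_{t+3}$ for $t\le r-4$.
\end{proof}

\begin{remark}
By Theorems~\ref{T:main} and~\ref{T:converse}, every format with two bands has a universal mode, and a format with three bands has one if and only if the middle band is at least as large as each end band. The format $(1,\ldots,1,n-k)$, which lists the first $k<n$ finishers in order, has one if and only if $k=1$ or $k=n-1$.

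The only formats that the two theorems do not decide are those with $r\ge4$ and, up to reversal,
\begin{equation}
\label{E:gap}
d_1\le d_2\le d_3=\cdots=d_{r-1}<d_r.
\end{equation}
Appendix~B shows that not all of these have a universal mode.
\end{remark}

\section{Applications}
\label{S:applications}

\subsection{Shortlists in randomized experiments}

Consider the design in \cite[Section 5.1]{ERS}. A uniform random permutation $\Pi$ gives treatment $i$ to individual $\Pi_i$, and the responses are conditionally independent given $\Pi$. Each response distribution is symmetric about zero, and for each individual the magnitude of the response is stochastically nonincreasing in $i$. Assume also that the response distributions are diffuse.

The responses can be written as $Z_i=S_i\eta_i(\Pi_i,U_i)$, where the $S_i$ are IID fair signs, the $U_i$ are IID uniform variables, and $\eta_i(j,\cdot)$ is the quantile function of the magnitude of the response of individual $j$ to treatment $i$. The pairs $(\Pi_i,U_i)$ are exchangeable, although they are not a mixture of IID sequences, so Theorem~\ref{T:sets} applies. If the $k\le n/2$ treatments with the best responses go forward to a second trial, then no shortlist is more likely than the one consisting of the $k$ most variable treatments.

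\subsection{Heteroscedasticity and rank tests}

It is observed in \cite[Section 5.2]{ERS} that unequal variability can distort the level of a rank test. Theorem~\ref{T:main} identifies the largest possible distortion in a given likelihood ratio model.

A test that rejects on a nonempty set $\mathcal R$ of rankings has nominal level $\#\mathcal R/n!$. If $w^*$ is the organ-pipe ranking, then
\[
\max_{\mathcal R}\frac{\bP\{\text{the ranking is in }\mathcal R\}}{\#\mathcal R/n!}=n!\,p(w^*).
\]
Thus $n!\,p(w^*)$ is the smallest constant factor that corrects the nominal $p$-values of all rank tests at once, and finding it requires one integral instead of $n!$ of them. For the four schools of Remark~\ref{R:four} it is about $1.79$.

The ranking whose probability is inflated most shows almost no trend. For even $n$, its Spearman correlation with $(1,\ldots,n)$ is $3n/(2(n^2-1))$.

\section{Discussion and Conclusions}

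For independent symmetric scores whose magnitudes are ordered by likelihood ratio, a most likely ranking is obtained by dealing the items, boldest first, alternately to the two ends of the table. The same rule applies to equal bands with possibly shorter end bands. For a set of $k\le n/2$ winners it extends to stochastically ordered magnitudes and to the dependent models of Theorem~\ref{T:sets}. For formats that fail the conditions of Theorem~\ref{T:converse}, the ordering by boldness does not determine a most likely outcome.

Two questions remain. We have not determined which of the formats \eqref{E:gap} have a universal mode. Also, Lemma~\ref{L:fold} gives many inequalities between rankings that are not modes, and we do not know whether, together with reversal, they generate every inequality $p(w)\le p(w')$ that holds in all likelihood ratio models.

\begin{thebibliography}{99}

\bibitem{BT}
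A.~Baernstein II and B.~A. Taylor, \emph{Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space}, Duke Math. J. \textbf{43} (1976), 245--268.

\bibitem{BS}
A.~Burchard and M.~Schmuckenschl\"ager, \emph{Comparison theorems for exit times}, Geom. Funct. Anal. \textbf{11} (2001), 651--692.

\bibitem{ERS}
S.~N. Evans, R.~L. Rivest and P.~B. Stark, \emph{Leading the field: Fortune favors the bold in Thurstonian choice models}, Bernoulli \textbf{25} (2019), 26--46; arXiv:1409.5924.

\bibitem{Gin}
J.~Ginibre, \emph{General formulation of Griffiths' inequalities}, Comm. Math. Phys. \textbf{16} (1970), 310--328.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{Hen}
R.~J. Henery, \emph{Permutation probabilities as models for horse races}, J. Roy. Statist. Soc. Ser. B \textbf{43} (1981), 86--91.

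\bibitem{HPS}
M.~Hollander, F.~Proschan and J.~Sethuraman, \emph{Functions decreasing in transposition and their applications in ranking problems}, Ann. Statist. \textbf{5} (1977), 722--733.

\bibitem{JP}
Y.~Jiang and M.~D. Perlman, \emph{Reverse exchangeability and extreme order statistics}, arXiv:1206.4765.

\bibitem{Labo}
P.~T. Labo, \emph{Rank distributions for independent normals with a single outlier}, arXiv:2401.00952.

\bibitem{Pru}
A.~R. Pruss, \emph{Discrete convolution-rearrangement inequalities and the Faber--Krahn inequality on regular trees}, Duke Math. J. \textbf{91} (1998), 463--514.

\bibitem{Sav}
I.~R. Savage, \emph{Contributions to the theory of rank order statistics---the ``trend'' case}, Ann. Math. Statist. \textbf{28} (1957), 968--977.

\bibitem{SSW}
I.~R. Savage, M.~Sobel and G.~Woodworth, \emph{Fine structure of the ordering of probabilities of rank orders in the two sample case}, Ann. Math. Statist. \textbf{37} (1966), 98--112.

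\bibitem{Thu}
L.~L. Thurstone, \emph{A law of comparative judgment}, Psychological Review \textbf{34} (1927), 273--286.

\end{thebibliography}

\section*{Appendix A. Four stochastically ordered magnitudes}

Let $Z_i=S_iW_i$, $1\le i\le4$, where all eight variables are independent, the signs are fair, and $W_1,W_2,W_3,W_4$ are uniform on
\[
\{5,8\},\qquad\{3,7\},\qquad\{2,6\},\qquad\{1,4\}.
\]
The magnitudes are distinct and stochastically decreasing.

Given the magnitudes, a ranking can occur only if neither of its two middle items has a larger magnitude than both of its neighbors. It then occurs for exactly two of the $16$ sign vectors. Hence
\[
8\,p(i,j,k,\ell)=1-\bP\{W_j>\max(W_i,W_k)\}-\bP\{W_k>\max(W_j,W_\ell)\}.
\]
This gives
\[
p(1,3,4,2)=\frac18\left(1-\frac14-\frac18\right)=\frac5{64},
\qquad
p(1,4,3,2)=\frac18\left(1-0-\frac14\right)=\frac6{64}.
\]
Spreading each atom uniformly over an interval of length $\frac12$ centered on it produces densities and changes neither probability. So \eqref{E:LR} cannot be weakened to stochastic ordering in Theorem~\ref{T:main}.

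\section*{Appendix B. A large middle band}

Take $n=18$, and report the first six and last six finishers in order, with the other six in one band. This format satisfies \eqref{E:gap}. Let the scores be independent and symmetric. Let $|Z_7|,\ldots,|Z_{12}|$ be uniform on one interval, and let the other twelve magnitudes be uniform on separate intervals, chosen so that almost surely
\[
|Z_1|>\cdots>|Z_6|>|Z_i|>|Z_{13}|>\cdots>|Z_{18}|,\qquad 7\le i\le12.
\]
This is a likelihood ratio model. The organ-pipe outcome
\[
(1,3,5,7,9,11,\{13,\ldots,18\},12,10,8,6,4,2)
\]
prescribes twelve signs and the orders of two triples of IID magnitudes, so it has probability $2^{-12}/36$. The outcome
\[
(1,2,3,4,5,6,\{7,\ldots,12\},18,17,16,15,14,13)
\]
prescribes seventeen signs and nothing else, so it has the larger probability $2^{-12}/32$. By Theorem~\ref{T:converse}, this format has no universal mode.

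\end{document}
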